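\documentclass[12pt]{amsart}

\usepackage{amsfonts, amsmath, amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\Zm}{\mathbb{Z}_m}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[FLL balls with linear radius]{The size distribution of fixed-length Levenshtein balls with linear radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $L_t(\x)$ be the ball of radius $t$ around a uniformly random word $\x\in\Zm^n$ in the \emph{fixed-length Levenshtein} (FLL) metric. For radius one and two, its size is known to be concentrated around the mean. We study $t=\lfloor\delta n\rfloor$ for fixed $m\ge2$ and $0<\delta<1-\gamma_m$, where $\gamma_m$ is the Chv\'atal--Sankoff constant. (For $\delta>1-\gamma_m$, a typical ball fills almost the whole space.) Throughout this range, we prove that almost all balls are exponentially smaller than the average, and that $\log|L_t(\x)|$ has variance of order $n$ and a nondegenerate limit law. The limit is normal for all but at most countably many $\delta$, and for every $\delta$ in an explicit interval ($\delta\le0.11$ when $m=2$). It follows that the Gilbert--Varshamov bound for deletion codes is exponentially loose in the whole range, even when it is evaluated with the exact average or typical ball size.
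\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Two words of the same length are within \emph{fixed-length Levenshtein (FLL) distance} $t$ if $t$ deletions followed by $t$ insertions turn one into the other. A code corrects $t$ deletions exactly when no codeword lies in the FLL ball $L_t(\x)$ around another codeword $\x$~\cite{Lev66}. Unlike the size of a Hamming ball, $|L_t(\x)|$ depends on the center. For this reason, lower bounds of Gilbert--Varshamov type for deletion codes rely on estimates of the maximum, the average or the distribution of the ball sizes~\cite{Lev66,Lev02,SGD14}. The bound in terms of the average is due to Tolhuizen~\cite{Tol97}: there is a code of size at least $m^n/\E|L_t(\x)|$, where $\x$ is uniform on $\Zm^n$. For fixed $t\ge2$, Alon, Bourla, Graham, He, and Kravitz~\cite{ABGHK} gained a further factor of order $\log n$.

Precise information on $|L_t(\x)|$ is available for very small radii. Sala and Dolecek~\cite{SD13} found a formula for $|L_1(\x)|$, and Bar-Lev, Etzion, and Yaakobi~\cite{BEY23} computed its extreme values and its mean. Wang and Wang~\cite{WW} showed by a martingale argument that $|L_1(\x)|$ is concentrated around its mean, and He and Ye~\cite{HY23} treated radius two. Wang and Wang left the distribution for general $t$ as an open problem, and suggested that the concentration should improve as $t$ grows. The case that governs the trade-off between rate and distance is $t=\lfloor\delta n\rfloor$, and it is the subject of this paper.

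Let $\gamma_m$ be the Chv\'atal--Sankoff constant~\cite{CS75}. If $\delta>1-\gamma_m$, then $|L_t(\x)|/m^n\to1$ in probability. For every $m\ge2$ and every fixed $0<\delta<1-\gamma_m$, we prove the following.
\begin{itemize}
\item A typical ball has size $e^{(\phi+o(1))n}$ and the average size is $e^{(\bar\phi+o(1))n}$, where $\phi<\bar\phi$ (Theorem~\ref{thm:gap}). Thus concentration around the mean fails by an exponential factor.
\item The variable $(\log|L_t(\x)|-n\phi)/\sqrt n$ has a nondegenerate limit law (Theorem~\ref{thm:law}). This law is normal for all but at most countably many $\delta$. There are no exceptions when $m=2$ and $\delta\le0.11$, or when $\delta\le1-e/\sqrt m$.
\item There are $t$-deletion-correcting codes whose rate exceeds $\log m-\phi$, and hence also the Gilbert--Varshamov rate $\log m-\bar\phi$ (Corollary~\ref{cor:GV}).
\end{itemize}
We do not evaluate the exponents or the gaps between them.

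In the language of statistical physics, $\phi<\bar\phi$ separates a quenched exponent from an annealed one. Jeong and Pernice~\cite{JP26} recently proved such a separation for a different quantity, the number of embeddings of one random word in another. Our problem counts distinct words rather than embeddings, and the proof is different. Lower bounds on fluctuations through random local modifications, and in particular through long runs, were developed for the longest common subsequence in~\cite{LM09,AHM12}. We also use long runs. The difficulty is that a run in a uniform word changes the logarithm of our generating function by only $O(\log n)$, which is also the error made by cutting the word in two. We remove this error with short synchronization markers that are themselves taken from FLL balls.

Section~\ref{sec:prelim} fixes notation and introduces the generating function. Section~\ref{sec:main} contains the main results, and Section~\ref{sec:conclusion} lists the questions that remain. The proof of one lemma is deferred to Appendix~\ref{app}.

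\section{Preliminaries}\label{sec:prelim}

Fix $m\ge2$ and let $\Zm=\{0,\dots,m-1\}$. Words over $\Zm$ may have any finite length, including zero. We write $|\x|$ for the length of $\x$, and call $\x_{[i,j]}=x_i\cdots x_j$ a \emph{factor} of $\x$. The symbols $X_n$ and $X'_n$ denote independent uniformly random words of length $n$. Logarithms are natural, and $c,C$ are positive constants that may change from line to line.

Let $\ell(\x,\y)$ be the length of a longest common subsequence of $\x$ and $\y$. Cutting an alignment in two gives
\begin{equation}\label{eq:split}
\ell(\uu\vv,\y)=\max_{\y=\y'\y''}\big(\ell(\uu,\y')+\ell(\vv,\y'')\big).
\end{equation}

\begin{definition}[FLL ball]
For $\x\in\Zm^n$ and $0\le t\le n$, let
\[
L_t(\x)=\{\y\in\Zm^n:\ \ell(\x,\y)\ge n-t\}.
\]
\end{definition}

The Chv\'atal--Sankoff constant is
\[
\gamma_m=\lim_{n\to\infty}\frac{\E\ell(X_n,X'_n)}n=\sup_n\frac{\E\ell(X_n,X'_n)}n.
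\]
It is known that $0.788<\gamma_2<0.827$~\cite{Lue09} and that $\gamma_m\sim2/\sqrt m$ as $m\to\infty$~\cite{KLM05}. By Eq.~\eqref{eq:split} and symmetry, $2\E\ell(X_a,X'_b)\le\gamma_m(a+b)$. Changing one symbol changes $\ell$ by at most one, so the exponential-moment form of Azuma's inequality~\cite{AS16} gives
\begin{equation}\label{eq:azuma}
\E e^{\lambda\ell(X_a,X'_b)}\le e^{\lambda(\gamma_m+\lambda)(a+b)/2}\qquad(\lambda>0).
\end{equation}

Let $V(n,t)=\E|L_t(X_n)|=m^n\Pr(\ell(X_n,X'_n)\ge n-t)$. If $\delta>1-\gamma_m$, then Azuma's inequality gives $V(n,\lfloor\delta n\rfloor)/m^n\to1$, so a typical ball fills almost the whole space. In general, $V$ is nondecreasing in $t$, and $V(n+n',t+t')\ge V(n,t)V(n',t')$. By Fekete's lemma, the \emph{average exponent}
\begin{equation}\label{eq:avg}
\bar\phi(\delta)=\lim_{n\to\infty}\frac{\log V(n,\lfloor\delta n\rfloor)}n=\sup_n\frac{\log V(n,\lfloor\delta n\rfloor)}n
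\end{equation}
exists. It is bounded and midpoint concave, hence concave, on $[0,1]$, and $\bar\phi(1)=\log m$.

\begin{definition}[Generating function]
Let $\mathcal D=(0,\infty)\times(\log m,\infty)$. For $\theta=(\lambda,\beta)\in\mathcal D$ and a word $\x$, define
\[
Z_\theta(\x)=\sum_{\y}e^{\lambda\ell(\x,\y)-\beta|\y|},\qquad
\mu_{\x,\theta}(\y)=\frac{e^{\lambda\ell(\x,\y)-\beta|\y|}}{Z_\theta(\x)},
\]
where $\y$ ranges over the words of all lengths.
\end{definition}

The function $\log Z_\theta(\x)$ is smooth and convex in $\theta$. Its gradient is $(\E\ell(\x,Y),-\E|Y|)$, where $Y\sim\mu_{\x,\theta}$. We use two standard facts about the Shannon entropy $H$. First, every random word $Y$ of finite mean length satisfies
\begin{equation}\label{eq:gibbs}
H(Y)+\lambda\E\ell(\x,Y)-\beta\E|Y|\le\log Z_\theta(\x),
\end{equation}
with equality when $Y\sim\mu_{\x,\theta}$. Second, $H(N)\le\log(1+\E|N|)+C$ for every integer-valued random variable $N$, with an absolute constant $C$.

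\begin{lemma}\label{lem:add}
Let $\uu,\vv$ be words and let $Y\sim\mu_{\uu,\theta}$. Then $\E|Y|\le C(|\uu|+1)$ and
\[
0\le\log\frac{Z_\theta(\uu)Z_\theta(\vv)}{Z_\theta(\uu\vv)}\le H(|Y|)\le\log(|\uu|+1)+C.
\]
The constant $C$ is uniform for $\theta$ in compact subsets of $\mathcal D$.
\end{lemma}

\begin{proof}
Since $Z_\theta(\uu)\ge1$, we have $\Pr(|Y|=b)\le e^{\lambda|\uu|}(me^{-\beta})^b$. This bounds $\E|Y|$, and hence $H(|Y|)$. The inequality $Z_\theta(\uu\vv)\le Z_\theta(\uu)Z_\theta(\vv)$ follows from Eq.~\eqref{eq:split}. For the remaining inequality, take $Y'\sim\mu_{\vv,\theta}$ independent of $Y$. The concatenation $YY'$ and the length $|Y|$ determine $(Y,Y')$, so $H(YY')\ge H(Y)+H(Y')-H(|Y|)$. Now apply Eq.~\eqref{eq:gibbs} to $\uu\vv$ and $YY'$.
\end{proof}

By subadditivity, the limit $f(\theta)=\lim_n\frac1n\E\log Z_\theta(X_n)$ exists. It is convex, and therefore continuous, on $\mathcal D$. Put
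\[
F_\theta(\x)=\log Z_\theta(\x)-|\x|f(\theta).
\]
Applying Lemma~\ref{lem:add} to $k$ blocks of length $n$ and letting $k\to\infty$, we get
\begin{equation}\label{eq:mean}
0\le\E F_\theta(X_n)\le\log(n+1)+C.
\end{equation}
The next lemma shows that a long run has an unusually small value of $F_\theta$.

\begin{lemma}\label{lem:run}
Let $\theta\in\mathcal D$ and $r=1/(e^\beta-m+1)\in(0,1)$.
\begin{enumerate}
\item[(i)] Every word $\x$ satisfies $Z_\theta(\x)\ge\max(1,e^\lambda r)^{|\x|}$.
\item[(ii)] If $f(\theta)>0$, then there is $c>0$ such that $F_\theta(0^K)\le-cK$ for all large $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal S(\x)$ be the set of supersequences of $\x$ of which no proper prefix is a supersequence of $\x$. This set is prefix-free. Greedy matching gives $\sum_{\y\in\mathcal S(\x)}e^{-\beta|\y|}=r^{|\x|}$, so $\mathcal S(\x)$ contributes $(e^\lambda r)^{|\x|}$ to $Z_\theta(\x)$. The empty word contributes $1$. This proves (i).

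A word $\y$ with $\ell(0^K,\y)=j$ has a prefix in $\mathcal S(0^j)$. Hence
\[
Z_\theta(0^K)\le C(K+1)\max(1,e^\lambda r)^K,
\]
and for (ii) it suffices to prove $f(\theta)>\lambda+\log r$.

Choose $k\ge1$ with $e^\lambda r^{k+1}<1$. The members of $\mathcal S(10^k)$ that begin with $0^k$ contribute $e^{-\beta k}(e^\lambda r)^{k+1}$ to $Z_\theta(10^k)$. Replace all of them by the single word $0^k$, whose contribution $e^{(\lambda-\beta)k}$ is larger. The set remains prefix-free. Thus each $\w\in\Zm^{k+1}$ has a prefix-free set contributing at least $(e^\lambda r)^{k+1}$ to $Z_\theta(\w)$, with strict inequality for $\w=10^k$. Concatenations of words from a given sequence of prefix-free sets are distinct. So $Z_\theta(\w_1\cdots\w_N)$ is at least the product of these contributions. Taking logarithms and averaging over $\w_1,\dots,\w_N$ gives the claim.
\end{proof}

We also need the following form of Kolmogorov's criterion~\cite[Section~1.4]{Kun90}.

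\begin{theorem}\label{thm:kolm}
Let $\xi_n$ be continuous random functions on a compact rectangle $Q\subset\mathbb R^2$. Suppose that for some $C,\varepsilon>0$ and all $n,\theta,\theta'$,
\[
\E|\xi_n(\theta)|^8\le C,\qquad \E|\xi_n(\theta)-\xi_n(\theta')|^8\le C|\theta-\theta'|^{2+\varepsilon}.
\]
Then $(\xi_n)$ is tight in the uniform topology, and $\sup_n\E\max_Q|\xi_n|^8<\infty$.
\end{theorem}

\section{The size distribution of the FLL balls with linear radius}\label{sec:main}

From now on, we fix $0<\delta<1-\gamma_m$ and write $B(\x)=L_{\lfloor\delta|\x|\rfloor}(\x)$. Define
\[
g(\theta)=f(\theta)-\lambda(1-\delta)+\beta,\qquad \phi(\delta)=\inf_{\theta\in\mathcal D}g(\theta),
\]
and let $\Theta$ be the set of minimizers of $g$. The function $\phi$ is concave, being an infimum of affine functions of $\delta$. We often abbreviate $\phi(\delta)$ and $\bar\phi(\delta)$ to $\phi$ and $\bar\phi$. Keeping only the terms of $Z_\theta(\x)$ with $\y\in B(\x)$ gives
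\begin{equation}\label{eq:chernoff}
\log|B(\x)|\le|\x|g(\theta)+F_\theta(\x).
\end{equation}

\subsection{The typical size}

We first show that little is lost in Eq.~\eqref{eq:chernoff} when $\theta$ is chosen well. The following lemma applies the Shapley--Folkman argument~\cite{Sta69} once at each dyadic scale.

\begin{lemma}\label{lem:round}
Let $n\ge2$ and $0\le t\le n$ be integers, and let $\x\in\Zm^n$. If a random word $Y$ satisfies $\E|Y|=n$ and $\E\ell(\x,Y)=n-t$, then
\[
\log|L_t(\x)|\ge H(Y)-C\log^2n,
\]
where $C$ depends only on $m$.
\end{lemma}

\begin{proof}
A \emph{scheme} is a factorization $\x=\uu_1\cdots\uu_k$ together with random words $Y_1,\dots,Y_k$ such that
\begin{equation}\label{eq:scheme}
\sum_j\E|Y_j|=n,\qquad\sum_j\E\ell(\uu_j,Y_j)=n-t.
\end{equation}
Its \emph{value} is $\sum_jH(Y_j)$. Call the $j$-th piece \emph{mixed} if $\tau_j=(|Y_j|,\ell(\uu_j,Y_j))$ is not constant. We start with the one-piece scheme $(\x,Y)$.

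Suppose that a scheme has at most two mixed pieces. Cut each mixed $\uu_j$ of length at least two into nearly equal halves, and cut $Y_j$ at a point attaining the maximum in Eq.~\eqref{eq:split}. This preserves Eq.~\eqref{eq:scheme} and does not decrease the value. There are now $k'\le4$ mixed pieces, and each satisfies $H(Y_j)\le H(Y_j\mid\tau_j)+O(\log n)$.

For these pieces, we keep the conditional law of $Y_j$ given $\tau_j$ and vary the law $p_j$ of $\tau_j$. The quantities $\E|Y_j|$, $\E\ell(\uu_j,Y_j)$ and $H(Y_j\mid\tau_j)$ are linear in $p_j$. The mean of an integrable random vector in $\mathbb R^3$ is a convex combination of finitely many of its values, so we can make each $p_j$ finitely supported without changing these quantities. The laws on these supports that satisfy Eq.~\eqref{eq:scheme} form a polytope defined by $k'+2$ equations and nonnegativity. Move to a vertex that maximizes $\sum_jH(Y_j\mid\tau_j)$. A vertex has at most $k'+2$ nonzero coordinates, so at most two pieces remain mixed. The value has dropped by at most $O(\log n)$.

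After $\lceil\log_2n\rceil$ rounds, the value is at least $H(Y)-O(\log^2n)$, and the at most two mixed pieces are single symbols. Let $S_j=\Zm^{\lceil\E|Y_j|\rceil}$ for a mixed piece, and let $S_j$ be the support of $Y_j$ otherwise. In the first case $H(Y_j)\le\log|S_j|+O(\log n)$, and in the second $H(Y_j)\le\log|S_j|$. The words in each $S_j$ have equal length, so $S_1\cdots S_k$ contains at least $e^{H(Y)-O(\log^2n)}$ distinct words. Each such word $\y$ satisfies $n\le|\y|\le n+2$ and $\ell(\x,\y)\ge n-t-2$.

Insert at most two symbols into $\y$ to obtain a common subsequence with $\x$ of length $n-t$. Then delete at most four symbols outside this subsequence to reach length $n$. The result lies in $L_t(\x)$, and each word of $L_t(\x)$ arises from at most $n^{O(1)}$ words $\y$.
\end{proof}

\begin{lemma}\label{lem:formula}
We have $\bar\phi<\log m$, and $\Theta$ is nonempty, compact and convex. There is a compact rectangle $Q$ with $\Theta\subset Q\subset\mathcal D$ such that, with probability $1-O(e^{-cn})$,
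\[
\log|B(X_n)|=\min_{\theta\in Q}\big(ng(\theta)+F_\theta(X_n)\big)+O(\log^2n).
\]
\end{lemma}

\begin{proof}
Let $t=\lfloor\delta n\rfloor$. For $\x\in\Zm^n$, put
\[
g_{\x}(\theta)=\tfrac1n\log Z_\theta(\x)-\lambda(1-t/n)+\beta,
\]
so that $\log|B(\x)|\le ng_{\x}(\theta)$. Choose $\lambda_*>0$ with $\gamma_m+2\lambda_*<1-\delta$. Let $\beta_*=\log m+\lambda_*(\gamma_m+2\lambda_*)/2$ and $\theta_*=(\lambda_*,\beta_*)$. Summing Eq.~\eqref{eq:azuma} over the length of $\y$ gives $\E Z_{\theta_*}(X_n)\le Ce^{\lambda_*(\gamma_m+\lambda_*)n/2}$. Therefore
\[
\E e^{ng_{X_n}(\theta_*)}\le Ce^{c_0n},\qquad c_0=\log m-\lambda_*(1-\delta-\gamma_m-2\lambda_*)<\log m.
\]
It follows that $\bar\phi\le c_0$ and, by Jensen's inequality, $g(\theta_*)\le c_0$. Fix $c_1\in(c_0,\log m)$. By Markov's inequality, $g_{X_n}(\theta_*)\le c_1$ with probability $1-O(e^{-cn})$.

For large $n$, Lemma~\ref{lem:run}(i) shows that both $g(\theta)$ and $g_{\x}(\theta)$ are at least
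\[
\max\Big\{\beta-\lambda,\ \frac{\lambda\delta}2-\log\big(1-(m-1)e^{-\beta}\big)\Big\}.
\]
Suppose that this maximum is at most $c_1$. The second expression bounds $\lambda$ from above and keeps $\beta$ away from $\log m$. The first then bounds $\beta$ from above and gives $\lambda\ge\log m-c_1$. So the sets $\{g\le c_1\}$ and $\{g_{\x}\le c_1\}$ lie in a fixed compact rectangle $Q\subset\mathcal D$. Since $g$ is convex and continuous, the claims on $\Theta$ follow.

If $g_{\x}(\theta_*)\le c_1$, then $g_{\x}$ attains its minimum over the open set $\mathcal D$ at some $\theta\in Q$, where its gradient vanishes. Thus $Y\sim\mu_{\x,\theta}$ satisfies $\E|Y|=n$, $\E\ell(\x,Y)=n-t$ and $H(Y)=ng_{\x}(\theta)$. Lemma~\ref{lem:round} now gives the formula, because $ng_{\x}(\theta)=ng(\theta)+F_\theta(\x)+O(1)$ on $Q$.
\end{proof}

We next determine the fluctuations of $F_\theta$, using a dyadic decomposition of the kind that Le Gall used for the range of a random walk~\cite{LG86}.

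\begin{lemma}\label{lem:field}
The random functions $\xi_n(\theta)=F_\theta(X_n)/\sqrt n$ on $Q$ converge in distribution, in the uniform topology, to a continuous centered Gaussian field $G$. Moreover, $\sup_n\E\max_Q|\xi_n|^8<\infty$. If $\Var G(\theta)=0$, then $\|F_\theta(X_n)\|_2=O(\log n)$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:mean}, we may center $F_\theta(X_n)$ at its mean. Cut $X_n$ into consecutive blocks of length $2^j$, the last one possibly shorter. Let $S_j(\theta)$ be the centered sum of $F_\theta$ over these blocks. Then $S_0=0$ by symmetry of the alphabet, and $S_j(\theta)=F_\theta(X_n)-\E F_\theta(X_n)$ once $2^j\ge n$.

The difference $R_j=S_{j+1}-S_j$ is a sum of at most $n/2^j$ independent centered terms. By Lemma~\ref{lem:add}, each term is $O(j+1)$ on $Q$ and has gradient $O(2^j)$. Azuma's inequality then gives
\begin{align*}
\|R_j(\theta)\|_8&\le C\sqrt n\,2^{-j/2}(j+1),\\
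\|R_j(\theta)-R_j(\theta')\|_8&\le C\sqrt n\,2^{-j/2}\min\{j+1,\,2^j|\theta-\theta'|\}\\
&\le C\sqrt n\,2^{-j/6}(j+1)^{2/3}|\theta-\theta'|^{1/3}.
\end{align*}
Both bounds are summable in $j$, so Theorem~\ref{thm:kolm} applies with $2+\varepsilon=8/3$.

For fixed $j$, the finite-dimensional distributions of $S_j/\sqrt n$ have centered Gaussian limits by the central limit theorem. Also $\sum_{i\ge j}\|R_i(\theta)\|_2/\sqrt n\to0$ as $j\to\infty$, uniformly in $n$. Hence the finite-dimensional distributions of $\xi_n$ have centered Gaussian limits too.

Finally, let $s_n$ be the standard deviation of $F_\theta(X_n)$. By Lemma~\ref{lem:add}, $\sqrt2\,s_n\le s_{2n}+\log(n+1)+C$. Iterating gives $s_n\le2^{-k/2}s_{2^kn}+O(\log n)$, uniformly in $k$. If $\Var G(\theta)=0$, the first term tends to zero as $k\to\infty$.
\end{proof}

\subsection{The typical size versus the average size}

\begin{theorem}\label{thm:gap}
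Let $m\ge2$, $0<\delta<1-\gamma_m$ and $t=\lfloor\delta n\rfloor$. Then $\frac1n\log|L_t(X_n)|\to\phi(\delta)$ in probability, and
\[
\phi(\delta)<\bar\phi(\delta).
\]
In particular, there is $c=c(m,\delta)>0$ such that
\[
\Pr\big(|L_t(X_n)|\le e^{-cn}\,\E|L_t(X_n)|\big)\to1.
\]
\end{theorem}

\begin{proof}
The convergence follows from Lemmas~\ref{lem:formula} and~\ref{lem:field}, and it implies $\phi\le\bar\phi$. Assume that $\phi=\bar\phi$. We will contradict Eq.~\eqref{eq:mean}.

\medskip\noindent\emph{Step 1: a symmetric weight.}
By concavity, there is $\lambda$ with $\bar\phi(\delta')\le\phi+\lambda(\delta'-\delta)$ for all $\delta'\in[0,1]$. Taking $\delta'=1$ shows that $\lambda>0$. Define $\beta$ by $2\beta=\log m+\phi+\lambda(1-\delta)$, and put
\[
W(\x,\y)=e^{\lambda\ell(\x,\y)-\beta|\x|-\beta|\y|},\qquad
T(a,b)=\sum_{\x\in\Zm^a,\ \y\in\Zm^b}W(\x,\y).
\]
By Eq.~\eqref{eq:avg},
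\[
T(n,n)\le\sum_{j=0}^nm^nV(n,j)e^{\lambda(n-j)-2\beta n}\le n+1.
\]
By Eq.~\eqref{eq:split}, $W(\x\x',\y\y')\ge W(\x,\y)W(\x',\y')$. Since $T$ is symmetric, it follows that $T(a,b)^{2k}\le T(k(a+b),k(a+b))\le k(a+b)+1$ for every $k$. Hence
\begin{equation}\label{eq:T}
T(a,b)\le1\qquad\text{for all }a,b\ge0.
\end{equation}
In particular $m^2e^{-2\beta}<T(1,1)\le1$, so $\theta=(\lambda,\beta)$ lies in $\mathcal D$. Since $T(a,b)\le e^{\lambda a}(me^{-\beta})^{a+b}$, there is a constant $C_1$ such that
\begin{equation}\label{eq:tail}
\sum_{a\le n}\ \sum_{b>C_1n}T(a,b)=O(1).
\end{equation}

Let $\Omega(\x)=\sum_{\y}W(\x,\y)=e^{-\beta|\x|}Z_\theta(\x)$. Eqs.~\eqref{eq:T} and~\eqref{eq:tail} give $\sum_{|\x|=n}\Omega(\x)\le C(n+1)$, so $f(\theta)\le\beta-\log m$ by Jensen's inequality. The inequality $g(\theta)\ge\phi$ gives the reverse bound. Thus $f(\theta)=\beta-\log m>0$, and
\begin{equation}\label{eq:Omega}
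\Omega(\x)=m^{-|\x|}e^{F_\theta(\x)},\qquad\E e^{F_\theta(X_n)}\le C(n+1).
\end{equation}

\medskip\noindent\emph{Step 2: markers.}
By Eq.~\eqref{eq:Omega}, the sum of $\Omega(\x)$ over $|\x|\le n$ is $O(n^2)$. We show that it drops to $n^{1+o(1)}$ once a few exceptional words are discarded.

Let $M=\lceil2\log n/(\log m-\bar\phi)\rceil$, so that $\E|B(X_M)|\le m^M/n^2$ by Eq.~\eqref{eq:avg}. Let $U(\x)$ be the union of the balls $B(\vv)$ over all factors $\vv$ of $\x$ of length $M$. Call $\x$ \emph{sparse} if $|\x|\le n$ and $|U(\x)|\le m^M/4$. Factors of sparse words are sparse. By Markov's inequality, $X_a$ is sparse with probability at least $1-4/n$ for each $a\le n$. We claim that
\begin{equation}\label{eq:sparse}
\sum_{\x\text{ sparse}}\Omega(\x)\le n^{1+o(1)}.
\end{equation}

Fix $b\ge0$. Consider the quadruples $(\x,\y,\vv,\z)$ such that
\[
\x\text{ is sparse},\qquad\y\in\Zm^b,\qquad\z\in\Zm^M\setminus U(\x),\qquad\vv\in B(\z).
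\]
Let $\Sigma$ be the sum of $W(\x,\y)W(\vv,\z)$ over these quadruples. We have $W(\vv,\z)\ge m^{-M}e^{-\phi M}$. By the convergence already proved, at least three quarters of all $\z\in\Zm^M$ satisfy $|B(\z)|\ge e^{\phi M-o(M)}$. For each sparse $\x$, at least $m^M/2$ of these words lie outside $U(\x)$. Hence, uniformly in $b$,
\begin{equation}\label{eq:Sigma}
\Sigma\ge n^{-o(1)}\sum_{\x\text{ sparse}}\ \sum_{\y\in\Zm^b}W(\x,\y).
\end{equation}

We bound $\Sigma$ from above as in the usual proof of the Kraft--McMillan inequality. Map a sequence of $k$ quadruples to the pair
\[
(\x_1\vv_1\cdots\x_k\vv_k,\ \ \y_1\z_1\cdots\y_k\z_k).
\]
The second word determines all $\y_i$ and $\z_i$, because their lengths are fixed. Suppose that we know where $\x_i$ begins in the first word. Let $p$ be the least offset from that point at which a factor in $B(\z_i)$ begins. Then $p\le|\x_i|$, because $\vv_i\in B(\z_i)$. On the other hand, $\z_i\notin U(\x_i)$ and the FLL distance is symmetric, so no factor of $\x_i$ lies in $B(\z_i)$. Thus $p+M>|\x_i|$. This leaves at most $M$ possibilities for $|\x_i|$, so the map is at most $M^k$-to-one. By Eq.~\eqref{eq:T},
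\[
\Sigma^k\le M^k\sum_{a\le k(n+M)}T\big(a,k(b+M)\big)\le M^k\big(k(n+M)+1\big).
\]
Letting $k\to\infty$ gives $\Sigma\le M$. Now sum Eq.~\eqref{eq:Sigma} over $b\le C_1n$ and use Eq.~\eqref{eq:tail}. This proves Eq.~\eqref{eq:sparse}.

\medskip\noindent\emph{Step 3: a long run.}
Let $K\to\infty$ and $n=2K^2m^K$. Let $\mathcal G$ be the set of sparse words that have $0^K$ as a factor. Each of them has the form $\uu0^K\vv$ with $\uu$ and $\vv$ sparse. The function $\Omega$ is submultiplicative by Lemma~\ref{lem:add}. So Eq.~\eqref{eq:Omega}, Eq.~\eqref{eq:sparse} and Lemma~\ref{lem:run}(ii) give
\[
\sum_{\x\in\mathcal G}\Omega(\x)\le n^{2+o(1)}\,m^{-K}e^{-cK}=n\,e^{-cK+o(K)}.
\]
Hence there is a length $a\in[n/2,n]$ for which the event $A=\{X_a\in\mathcal G\}$ satisfies
\[
\E\big[e^{F_\theta(X_a)}\mathbf 1_A\big]\le e^{-cK+o(K)}.
\]
The word $X_a$ contains $Km^K$ disjoint blocks of length $K$, so $\Pr(A)\ge1-4/n-e^{-K}$. Applying Jensen's inequality on $A$ and on its complement, and using Eq.~\eqref{eq:Omega}, we obtain
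\begin{align*}
\E F_\theta(X_a)&\le\log2+\Pr(A)\big(-cK+o(K)\big)+\Pr(A^{\mathrm c})\log\big(C(n+1)\big)\\
&=-cK+o(K).
\end{align*}
This contradicts Eq.~\eqref{eq:mean} when $K$ is large.
\end{proof}

\subsection{The limit law}

By Theorem~\ref{thm:gap}, the average is dominated by exponentially rare centers. Short words of this kind do occur as factors of a typical long word, and we now show that they force fluctuations of order $\sqrt n$.

\begin{lemma}\label{lem:var}
We have $\Var G(\theta)>0$ for every $\theta\in\Theta$.
\end{lemma}

\begin{proof}
Let $K$ be large and let $\eta=(\bar\phi-\phi)/2>0$. By Eq.~\eqref{eq:chernoff}, $\E e^{F_\theta(X_K)}\ge e^{2\eta K-o(K)}$. The function $\lfloor F_\theta\rfloor$ takes $O(K)$ values on $\Zm^K$. So one of its level sets $\mathcal W$, of density $\rho=|\mathcal W|/m^K\ge m^{-K}$, satisfies
\[
F_\theta(\w)\ge\log(1/\rho)+\eta K\qquad\text{for all }\w\in\mathcal W.
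\]
Put $q=\lceil K/\rho\rceil$ and $n=qK^2$. Then $\log(n+1)=\log(1/\rho)+O(\log K)=O(K)$.

Divide $X_n$ into $K$ groups, each consisting of $q$ blocks of length $K$. Independently in each group, overwrite a uniformly chosen block by a uniform element of $\mathcal W$. Call the result $\widetilde X$. The density of its law with respect to the uniform law is $\prod_{i=1}^K\big(N_i/(q\rho)\big)$, where $N_i$ counts the blocks of group $i$ that lie in $\mathcal W$. Under the uniform law, the $N_i$ are independent binomial variables with parameters $q$ and $\rho$. The density therefore has second moment at most $(1+1/K)^K\le e$. If $\Var G(\theta)=0$, then the Cauchy--Schwarz inequality and Lemma~\ref{lem:field} give
\[
\E F_\theta(\widetilde X)\le\sqrt e\,\|F_\theta(X_n)\|_2=O(K).
\]

Given the chosen positions, $\widetilde X=\uu_0\w_1\uu_1\cdots\w_K\uu_K$, where the $\uu_i$ are uniform and $\w_i\in\mathcal W$. Split off these factors one at a time from the left by Lemma~\ref{lem:add}, and use $\E F_\theta(\uu_i)\ge0$. This gives
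\begin{align*}
\E F_\theta(\widetilde X)&\ge K\big(\log(1/\rho)+\eta K-\log(n+1)-\log(K+1)-C\big)\\
&=\eta K^2-O(K\log K),
\end{align*}
which is a contradiction for large $K$.
\end{proof}

The shape of the limit law depends on $\Theta$. One sufficient condition for normality is that even the largest ball is an exponentially small part of the space:
\begin{equation}\label{eq:small}
\limsup_{n\to\infty}\frac1n\log\max_{\x\in\Zm^n}|L_{\lfloor\delta n\rfloor}(\x)|<\log m.
\end{equation}
The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:Theta}
The set $\Theta$ is a point or a line segment. It is a point if $\phi$ is differentiable at $\delta$, and also if Eq.~\eqref{eq:small} holds.
\end{lemma}

\begin{theorem}\label{thm:law}
Let $m\ge2$, $0<\delta<1-\gamma_m$ and $t=\lfloor\delta n\rfloor$. There is $\sigma=\sigma(m,\delta)>0$ such that
\[
\Var\big(\log|L_t(X_n)|\big)=(\sigma^2+o(1))n.
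\]
Moreover, the variables
\[
\zeta_n=\frac{\log|L_t(X_n)|-n\phi(\delta)}{\sqrt n}
\]
converge in distribution to the minimum of two jointly Gaussian centered variables, possibly equal, each of positive variance. If $\phi$ is differentiable at $\delta$, or if Eq.~\eqref{eq:small} holds, then the limit is $\mathcal N(0,\sigma^2)$. In particular, it is normal for all but at most countably many $\delta\in(0,1-\gamma_m)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:formula}, outside an event of probability $O(e^{-cn})$ we have
\[
\zeta_n=\min_{\theta\in Q}\big(\sqrt n\,(g(\theta)-\phi)+\xi_n(\theta)\big)+o(1).
\]
The function $g-\phi$ is continuous and nonnegative, and it vanishes exactly on $\Theta$. So if $\xi_n$ converges uniformly to a continuous function $\xi$, the minimum converges to $\min_\Theta\xi$. By Lemma~\ref{lem:field} and Skorokhod's representation, $\zeta_n$ converges in distribution to $\zeta=\min_\Theta G$.

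We have $|\zeta_n|\le\max_Q|\xi_n|+o(1)$ outside the exceptional event, and $|\zeta_n|=O(\sqrt n)$ always. Hence the eighth moments of $\zeta_n$ are bounded, and $\Var\zeta_n\to\sigma^2:=\Var\zeta$.

Since $g$ is constant on $\Theta$, the function $f$ is affine there. So $\xi_n$ is convex on $\Theta$, and $G$ is almost surely convex on $\Theta$. Each variable $G(\theta)+G(\theta')-2G((\theta+\theta')/2)$ with $\theta,\theta'\in\Theta$ is then nonnegative with mean zero. Thus $G$ is almost surely affine on $\Theta$. By Lemma~\ref{lem:Theta}, $\zeta$ is the minimum of the values of $G$ at the two endpoints of $\Theta$, which may coincide. Both values have positive variance by Lemma~\ref{lem:var}. Therefore $\zeta$ has no atoms, and $\sigma>0$.

The statements on normality follow from Lemma~\ref{lem:Theta}, since a concave function is differentiable outside a countable set.
\end{proof}

\begin{remark}\label{rem:explicit}
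A word of length $n-t$ has exactly $\sum_{i\le t}\binom ni(m-1)^i$ supersequences of length $n$~\cite{CS75}. Hence $|L_t(\x)|\le\binom nt\sum_{i\le t}\binom ni(m-1)^i$. With $h(\delta)=-\delta\log\delta-(1-\delta)\log(1-\delta)$, it follows that Eq.~\eqref{eq:small} holds whenever
\[
\delta\le1-1/m\qquad\text{and}\qquad 2h(\delta)+\delta\log(m-1)<\log m.
\]
This covers $\delta\le0.11$ for $m=2$. Since $h(\delta)\le(1-\delta)\log\frac e{1-\delta}$, it also covers $\delta\le1-e/\sqrt m$ for every $m$.
\end{remark}

\subsection{Deletion-correcting codes}

Let $A_m(n,t)$ be the largest size of a $t$-deletion-correcting code in $\Zm^n$. The bound $A_m(n,t)\ge m^n/V(n,t)$ gives the rate $\log m-\bar\phi(\delta)$, which is positive exactly when $\delta<1-\gamma_m$. At no positive $\delta$ in this range is that rate optimal.

\begin{corollary}\label{cor:GV}
For $m\ge2$ and $0<\delta<1-\gamma_m$,
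\[
\liminf_{n\to\infty}\frac1n\log A_m(n,\lfloor\delta n\rfloor)>\log m-\phi(\delta)>\log m-\bar\phi(\delta).
\]
\end{corollary}

\begin{proof}
The second inequality is Theorem~\ref{thm:gap}. For the first, fix $\theta\in\Theta$. By the Caro--Wei bound~\cite{AS16}, every graph has an independent set of size at least $\sum_v1/(\deg v+1)$. Together with Eq.~\eqref{eq:chernoff}, this gives
\[
A_m(n,\lfloor\delta n\rfloor)\ge\sum_{\x\in\Zm^n}\frac1{|B(\x)|}\ge m^ne^{-\phi n}\,\E e^{-F_\theta(X_n)}.
\]
The sequence $\E e^{-F_\theta(X_n)}$ is supermultiplicative by Lemma~\ref{lem:add}. By Lemmas~\ref{lem:field} and~\ref{lem:var}, $\Pr(F_\theta(X_n)\le-\sqrt n)$ has a positive limit, so some term of the sequence exceeds $1$. By Fekete's lemma, the sequence grows exponentially.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For every relative radius $0<\delta<1-\gamma_m$, a typical FLL ball is exponentially smaller than the average, and the logarithm of its size fluctuates on the scale $\sqrt n$. The behavior found in~\cite{WW,HY23} for radius one and two therefore does not persist at these radii.

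Three questions remain. First, we have not excluded a countable set of radii, all violating Eq.~\eqref{eq:small}, at which $\phi$ has a corner and the limit is a minimum of two distinct Gaussian variables. We expect that there are none. Second, our results do not cover the critical value $\delta=1-\gamma_m$. Third, it would be useful to have numerical lower bounds for $\sigma$ and for the two gaps in Corollary~\ref{cor:GV}.

\appendix

\section{Proof of Lemma~\ref{lem:Theta}}\label{app}

Suppose that $\Theta$ contains a segment
\[
\theta_s=(\lambda_s,\beta_s)=\theta_0+s(\lambda',\beta'),\qquad-2\le s\le2,
\]
with $(\lambda',\beta')\ne(0,0)$. We will reach a contradiction if $\lambda'=0$ or if Eq.~\eqref{eq:small} holds.

This proves the lemma. Indeed, the case $\lambda'=0$ shows that the coordinate $\lambda$ is injective on the compact convex set $\Theta$, so $\Theta$ is a point or a segment. Each $(\lambda,\beta)\in\Theta$ satisfies $\phi(\delta')\le\phi(\delta)+\lambda(\delta'-\delta)$ for all $\delta'$. If $\phi$ is differentiable at $\delta$, this forces $\lambda=\phi'(\delta)$, and $\Theta$ is a point.

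Note that $f>0$ on $\Theta$. Otherwise $F_\theta=\log Z_\theta\ge0$ for some $\theta\in\Theta$, which is incompatible with Lemmas~\ref{lem:field} and~\ref{lem:var}. Write $F_s=F_{\theta_s}$ and $Z_s=Z_{\theta_s}$. Since $f$ is affine on $\Theta$, the function $s\mapsto F_s(\x)$ is convex. So
\[
\Delta_j(\x)=F_j(\x)+F_{-j}(\x)-2F_0(\x)\ge0\qquad(j=1,2),
\]
and $\E\Delta_j(X_n)=O(\log n)$ by Eq.~\eqref{eq:mean}. Define the cost of a cut after $\uu$ by
\[
\kappa(\uu)=\sup_{\vv}\sum_{s=\pm1}\big(F_s(\uu)+F_s(\vv)-F_s(\uu\vv)\big).
\]
Lemma~\ref{lem:add} gives $0\le\kappa(\uu)\le2\log(|\uu|+1)+C$ and
\begin{equation}\label{eq:Delta}
\Delta_1(\uu\vv)\ge\Delta_1(\uu)+\Delta_1(\vv)-\kappa(\uu).
\end{equation}

\subsection*{Step 1: cuts are cheap}
We show that $\E\kappa(X_n)=o(\log n)$ in both cases.

Suppose first that $\lambda'=0$. For $s=\pm1$, let $Y,Y'$ be independent with law $\mu_{\uu,\theta_s}$, and put $N=|Y|-|Y'|$. By convexity,
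\[
\E e^{\beta'N}=\E e^{-\beta'N}=e^{F_{s+1}(\uu)+F_{s-1}(\uu)-2F_s(\uu)}\le e^{\Delta_2(\uu)}.
\]
Hence $\E|N|\le(\Delta_2(\uu)+\log2)/|\beta'|$, and
\[
H(|Y|)\le H(N)\le\log(1+\Delta_2(\uu))+C.
\]
Lemma~\ref{lem:add} and Jensen's inequality now give $\E\kappa(X_n)=O(\log\log n)$.

Suppose instead that Eq.~\eqref{eq:small} holds. Choose $M=\lceil C\log n\rceil$ such that $|B(\z)|\le m^M/n^2$ for all $\z\in\Zm^M$, and write $X_n=\uu\z$ with $|\z|=M$. For $s=\pm1$, let $\pi_s$ be the $\mu_{\uu,\theta_s}$-measure of the words that have a factor in $B(\z)$. A fixed word lies in $B(\z)$ with probability at most $n^{-2}$, by symmetry of the distance. Since $\z$ is independent of $\uu$ and $\mu_{\uu,\theta_s}$ has mean length $O(n)$, we get $\E\pi_s=O(1/n)$. So the event $\max(\pi_1,\pi_{-1})>1/2$ contributes $o(1)$ to $\E\kappa(X_n)$.

Assume now that $\pi_s\le1/2$. Consider the words $\y\y'\y''$ in which $\y$ has no factor in $B(\z)$, $\y'\in B(\z)$, and $\y''$ is arbitrary. The first factor in $B(\z)$ leaves at most $M$ possibilities for $|\y|$, so each word has at most $M$ such representations. For every $\vv$, we therefore have
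\[
Z_s(\uu\z\vv)\ge\frac1{2M}\,Z_s(\uu)\,|B(\z)|\,e^{(\lambda_s(1-\delta)-\beta_s)M}\,Z_s(\vv).
\]
Using $g(\theta_s)=\phi$ and $F_s(\uu\z)\le F_s(\uu)+F_s(\z)$, we obtain
\[
F_s(\uu\z)+F_s(\vv)-F_s(\uu\z\vv)\le F_s(\z)+\phi M-\log|B(\z)|+\log(2M).
\]
The right side is nonnegative by Eq.~\eqref{eq:chernoff}. Its mean is $o(M)$ by Eq.~\eqref{eq:mean}, Theorem~\ref{thm:gap} and bounded convergence. Thus again $\E\kappa(X_n)=o(\log n)$.

\subsection*{Step 2: from random words to all words}
We show that
\begin{equation}\label{eq:all}
\max_{\w\in\Zm^K}\Delta_1(\w)=o(K).
\end{equation}
By Eq.~\eqref{eq:Delta}, $\E\Delta_1(X_{kn})\ge k(\E\Delta_1(X_n)-\E\kappa(X_n))$. The left side is $O(\log(kn))$, so letting $k\to\infty$ gives $\E\Delta_1(X_n)\le\E\kappa(X_n)=o(\log n)$.

Fix $\w\in\Zm^K$, let $n=Km^K$, and cut $X_n$ into blocks of length $K$. With probability at least $1-1/e$, some block equals $\w$. Condition on the position of the last such block, and write $X_n=\uu\w\vv$ accordingly. The prefix $\uu$ is still uniform, and Eq.~\eqref{eq:Delta} gives $\Delta_1(X_n)\ge\Delta_1(\w)-\kappa(\uu)-\kappa(\w)$. Therefore
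\[
(1-1/e)\Delta_1(\w)\le\E\Delta_1(X_n)+\max_{a\le n}\E\kappa(X_a)+O(\log K)=o(K).
\]

\subsection*{Step 3: a periodic word}
From now on $s\in\{-1,0,1\}$. Let $\om$ be the infinite repetition of the word $0\,(01\cdots(m-1))^k$, where $k\ge2$ is chosen below. The factor $00$ occurs once per repetition, so the least period of $\om$ is $p=km+1$. By Lemma~\ref{lem:add}, the limits
\[
a_s=\lim_{i\to\infty}\frac1i\log Z_s(\om_{[1,i]})
\]
exist. By Eq.~\eqref{eq:all}, $a_1+a_{-1}=2a_0$.

Any $m+1$ consecutive symbols of $\om$ contain the whole alphabet, so $\om_{[1,(m+1)n]}$ is a supersequence of every word of length $n$. Together with $\ell(\x,\y)\le\min(|\x|,|\y|)$, this gives
\[
\frac{f(\theta_s)}{m+1}\le a_s\le\max(0,\lambda_s+\log m-\beta_s).
\]
Hence there is $\varepsilon>0$, independent of $k$, such that $a_s\ge\varepsilon$ and $\lambda_s-a_s\ge\varepsilon$. Fix an integer $J$ with $J\varepsilon\ge\max_s\lambda_s$, and then fix $k$ so that $p>J+1$.

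Define
\[
\psi_s(\y)=\max_{i\ge0}\big(\lambda_s\ell(\om_{[1,i]},\y)-a_si\big)-\beta_s|\y|.
\]
The maximum is attained at some $i\le\lambda_s|\y|/a_s$, and $2\psi_0\le\psi_1+\psi_{-1}$. By periodicity and Eq.~\eqref{eq:split},
\begin{equation}\label{eq:psi}
|\psi_s(\y\y')-\psi_s(\y)-\psi_s(\y')|\le pa_s.
\end{equation}
So $\Sigma_s(b)=\sum_{|\y|=b}e^{\psi_s(\y)}$ is within constant factors of $e^{P_sb}$ for some real $P_s$.

We claim that $P_s=0$. First,
\[
\Sigma_s(b)\le\sum_{i\le\lambda_sb/a_s}e^{-a_si}Z_s(\om_{[1,i]})=e^{o(b)},
\]
so $P_s\le0$. Second, separating the words of length at most $a_si/(2\lambda_s)$ gives
\[
e^{-a_si}Z_s(\om_{[1,i]})\le Ce^{-a_si/2}+\sum_{b>a_si/(2\lambda_s)}\Sigma_s(b).
\]
If $P_s<0$, the right side is exponentially small in $i$, contrary to the definition of $a_s$.

It follows that the probability measures $\nu_s(\y)=e^{\psi_s(\y)}/\Sigma_s(b)$ on $\Zm^b$ satisfy
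\begin{equation}\label{eq:overlap}
\sum_{\y\in\Zm^b}\sqrt{\nu_1(\y)\nu_{-1}(\y)}\ge\frac{\Sigma_0(b)}{\sqrt{\Sigma_1(b)\Sigma_{-1}(b)}}\ge c
\end{equation}
for all $b$. We deduce that $\psi_1-\psi_{-1}$ is bounded. This is a version of the classical fact that distinct Gibbs measures are mutually singular~\cite{Bow75}, and we give a direct proof.

Suppose that $\psi_1(\vv)-\psi_{-1}(\vv)\to\infty$ along a sequence of words $\vv$; the other sign is symmetric. Put $N=\lceil e^{-(\psi_1(\vv)+\psi_{-1}(\vv))/2}\rceil$. Since $\psi_1$ is bounded above, $Ne^{\psi_{-1}(\vv)}\to0$, while $Ne^{\psi_1(\vv)}\to\infty$. Take $b=N|\vv|$ and cut a word of length $b$ into $N$ equal blocks. By Eq.~\eqref{eq:psi}, under $\nu_s$ and conditionally on all other blocks, a given block equals $\vv$ with probability within constant factors of $e^{\psi_s(\vv)}$. So the probability that some block equals $\vv$ tends to $1$ under $\nu_1$ and to $0$ under $\nu_{-1}$. Applying the Cauchy--Schwarz inequality on this event and on its complement contradicts Eq.~\eqref{eq:overlap}.

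\subsection*{Step 4: three test words}
Consider an alignment of $\y$ with a prefix of $\om$ that leaves $j$ symbols of the prefix and $j'$ symbols of $\y$ unmatched. Call $a_sj+(\lambda_s-a_s)j'$ its \emph{cost}. Then $\psi_s(\y)$ equals $(\lambda_s-a_s-\beta_s)|\y|$ minus the least cost. Put
\[
\vv=\om_{[1,(2J+2)p]},\qquad\vv_-=\vv\,\vv_{[2,|\vv|]},\qquad\vv_+=\vv\,0\,\vv.
\]
We claim that the least costs of the $N$-fold repetitions $\vv^N$, $\vv_-^N$ and $\vv_+^N$ are
\[
0,\qquad Na_s,\qquad N(\lambda_s-a_s),
\]
respectively. The obvious alignments attain these values.

For the lower bounds, take any alignment of $\vv_\pm^N$. Charge to each copy of $\vv_\pm$ its own unmatched symbols, together with the unmatched symbols of $\om$ that lie between two symbols matched to that copy. If a copy is charged more than $J$ symbols, its cost is at least $J\varepsilon\ge\lambda_s$, which suffices.

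Otherwise, on each side of the deleted or inserted symbol, the copy contains $p$ consecutive symbols that are matched to $p$ consecutive symbols of $\om$. Since $p$ is the least period, a factor of $\om$ of length $p$ determines its position modulo $p$. Let $j$ and $j'$ count the unmatched symbols of $\om$ and of the copy between these two stretches. Then, modulo $p$, we have $j-j'\equiv1$ for $\vv_-$ and $j-j'\equiv-1$ for $\vv_+$. Since $|j-j'|\le J<p-1$, these congruences are equalities. Hence each copy of $\vv_-$ costs at least $a_s$, and each copy of $\vv_+$ costs at least $\lambda_s-a_s$. This proves the claim.

Finally, let $N\to\infty$. Since $\psi_1-\psi_{-1}$ is bounded, each of the numbers $\lambda_s-a_s-\beta_s$, $a_s$ and $\lambda_s-a_s$ takes the same value at $s=1$ and at $s=-1$. Thus $\theta_1=\theta_{-1}$, which is the required contradiction. \qed

\end{document}
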